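\documentclass[12pt]{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{definition}{Definition}[chapter]
\newtheorem{prop}{Proposition}[chapter]
\newtheorem{lemma}{Lemma}[chapter]
\newtheorem{cor}{Corollary}[chapter]
\newtheorem{example}{Example}[chapter]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\mf}{\mathfrak}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}
\title{Topological Entropy of Smooth Switched Nonlinear Systems with Lie Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the topological entropy of switched systems whose modes are $C^\infty$ vector fields generating a finite-dimensional Lie algebra, on a compact set invariant under the modes. Call the algebra nonresonant if it has no noncompact simple quotient and no Euclidean motion quotient. Nilpotent algebras and algebras of real triangular matrices are nonresonant. For nonresonant algebras we prove that the entropy equals that of the averaged vector field whenever the activation rates converge. For arbitrary switching we give sharp lower and upper bounds; in particular, the entropy is at most the sum of the entropies of the modes weighted by their upper activation rates. For nilpotent algebras, forward invariance suffices. The class of algebras cannot be enlarged: every other finite-dimensional Lie algebra is generated by modes of zero entropy for which periodic switching produces positive entropy. We also determine the algebras for which entropy always depends only on the activation times. Finally, for any finite-dimensional algebra, switching on a compact invariant set has positive entropy only if some single vector field in the algebra does.
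\end{abstract}

\tableofcontents

\chapter{Introduction}

Topological entropy counts, on an exponential scale, the trajectories that an observer with finite precision can tell apart. It was defined in \cite{AKM}, put in metric form by Bowen \cite{Bowen} and Dinaburg, and carried over to time-varying dynamics in \cite{KS}. It matters in control theory because it governs the data rate needed to track a state over a digital channel \cite{Savkin}.

A switched system $\dot x=f_{\sigma(t)}(x)$ follows one of finitely many vector fields, its \emph{modes}, as a switching signal $\sigma$ dictates. It need not inherit the behavior of its modes. Stable modes can combine into an unstable system, and planar modes can combine into a chaotic one \cite{CY}. For stability, the classical remedy is a hypothesis on commutation relations. Stable linear modes stay stable under all switching if they generate a solvable Lie algebra \cite{LHM}, or more generally one with compact Levi factor \cite{AL}.

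Schmidt \cite{Schmidt} proposed using such hypotheses for entropy, with the aim of expressing it through the modes and the fractions of time for which they are active. For linear modes this led to formulas in the commuting case and bounds in the triangular case \cite{YSLH}; see \cite{VL} for Lyapunov regular signals and \cite{BJ} for the worst case. Schmidt set nonlinear modes aside, noting that entropy is not a local property. The nonlinear results that we know of bound entropy by matrix measures and traces of Jacobians \cite{YLH,YL}. They use no Lie structure, and in general they are not exact even without switching. The closest results in smooth dynamics concern commuting diffeomorphisms. Hu \cite{Hu} proved that their entropy is subadditive, and Zhu \cite{Zhu} computed the metric entropy of independent random compositions with respect to a common absolutely continuous invariant measure.

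We ask which commutation relations allow the entropy of a nonlinear switched system to be found from time-invariant data. We answer this for $C^\infty$ modes that generate a finite-dimensional Lie algebra $\g$, on a compact invariant set. The answer is not solvability. Call $\g$ \emph{nonresonant} if none of its quotients is a noncompact simple algebra or a Euclidean motion algebra (Definition \ref{def:res}).

Our main result, Theorem \ref{thm:main}, says that if $\g$ is nonresonant and the activation rates converge to $\mf t_1,\dots,\mf t_k$, then
\[
h(f_\sigma)=h(\mf t_1f_1+\dots+\mf t_kf_k).
\]
This averaging formula is exact. It requires neither fast nor slow switching, nor hyperbolicity, nor an invariant volume. For arbitrary signals we obtain two-sided bounds, which imply $h(f_\sigma)\le\sum_i\mf t_ih(f_i)$ with $\mf t_i$ the upper activation rates. Thus modes of zero entropy cannot be switched into chaos. For nilpotent $\g$ all of this holds on a compact forward invariant set, such as a common trapping region of dissipative modes.

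Conversely, every resonant algebra is generated by modes of zero entropy on a compact manifold that periodic switching makes chaotic (Theorem \ref{thm:converse}). There is also a finer dividing line. Entropy on compact invariant sets is always determined by the activation times up to sublinear error exactly when $\g$ is the direct sum of a compact semisimple and a nilpotent algebra (Theorems \ref{thm:nil} and \ref{thm:converse}). For arbitrary finite-dimensional $\g$, the switched entropy on a compact invariant set is at most a constant times the supremum of the entropies of the fields in the unit ball of $\g$ (Theorem \ref{thm:general}). In particular it vanishes for such systems in the plane. Because of the compactness assumption, these results complement the linear theory and do not contain it.

The main proof has two ingredients. The first is geometric: the switched and averaged flows differ by a time-dependent change of coordinates whose distortion grows subexponentially. Here we use the rescaling of nilpotent groups \cite{Pansu} and the exponential distortion of contracted directions \cite{Guivarch,Osin}. Sublinear tracking of this kind is familiar from Kaimanovich's work on random products \cite{Kaimanovich}. The second ingredient is that such coordinate changes preserve the entropy of $C^\infty$ systems. This is a time-varying form of Yomdin's estimate \cite{Yomdin,Gromov}, iterated as in \cite{Buzzi}. For autonomous systems, exponentially fine resolution has been studied under the name of neutralized entropy \cite{BR}, and Yomdin's theory is applied to it in \cite{DQ}.

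In \S2 we fix notation and show how trajectory counts depend on the resolution. We treat nilpotent algebras in \S3 and prove the main theorem in \S4. The converse and the general upper bound are in \S5. Standard Lie theory is used as in \cite{Bourbaki,Knapp}.

\chapter{Entropy Preliminaries}

\section{Definitions}

Let $M$ be a smooth manifold, embedded as a closed subset of $\R^n$; the case $M=\R^n$ is allowed. Let $f_1,\dots,f_k$ be $C^\infty$ vector fields on $M$. We use the bracket $[X,Y]=DX\,Y-DY\,X$, which is the matrix commutator for linear fields. Throughout, the Lie algebra $\g$ generated by the modes is finite-dimensional and carries a Euclidean norm $\|\cdot\|$. Fix a nonempty compact set $Q\subset M$ which is \emph{forward invariant} under each mode. We call $Q$ \emph{invariant} if it is also invariant in backward time.

A switching signal $\sigma:[0,\infty)\to\{1,\dots,k\}$ is piecewise constant, with finitely many switches in each bounded interval. Let $\chi(t)\in\R^k$ be the coordinate vector with index $\sigma(t)$. The activation times and upper activation rates are
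\[
\tau(t):=\int_0^t\chi(s)\,ds,\qquad \mf t_i:=\limsup_{t\to\infty}\frac{\tau_i(t)}{t}.
\]
For $\rho\in\R^k$ put $f_\rho:=\sum_i\rho_if_i$, and let $\Delta\subset\R^k$ be the simplex of probability vectors. A \emph{relaxed signal} is a piecewise constant map $p:[0,\infty)\to\Delta$. Both $\chi$ and the constants $\rho\in\Delta$ are relaxed signals.

A \emph{control} is a bounded piecewise continuous map $u:[0,\infty)\to\g$, and $\varphi_u(t,x)$ is the solution of $\dot x=u(t)(x)$ starting at $x$. If $Q$ is invariant, we call every control \emph{admissible}. Otherwise the admissible controls are the piecewise constant ones with values in $\{f_\rho:\rho\in\R^k_+\}$. By the product formulas for the flows of sums and brackets, admissible controls keep $Q$ forward invariant. In subscripts we write $p$ and $\sigma$ for the controls $f_{p(t)}$ and $f_{\sigma(t)}$.

Extend a basis of $\g$ from a neighborhood of $Q$ in $M$ to compactly supported smooth fields on $\R^n$, and extend the other elements by linearity. These extensions are used only for estimates. There is $\ell>0$ such that each $X\in\g$ has Lipschitz constant at most $\ell\|X\|$. Hence
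\begin{equation}\label{eq:lip}
e^{-\ell\int_0^t\|u\|}|x-y|\le|\varphi_u(t,x)-\varphi_u(t,y)|\le e^{\ell\int_0^t\|u\|}|x-y|.
\end{equation}

Let $u$ be admissible and let $K\subset Q$ be compact and nonempty. Set
\[
d_{u,T}(x,y):=\max_{0\le t\le T}|\varphi_u(t,x)-\varphi_u(t,y)|,
\]
and let $N_u(T,\e,K)$ be the least number of subsets of $d_{u,T}$-diameter at most $\e$ needed to cover $K$. The entropy is
\[
h(u,K):=\lim_{\e\to0}\limsup_{T\to\infty}\frac1T\log N_u(T,\e,K).
\]
This agrees with the definitions by spanning or separated sets. We omit $K$ when $K=Q$. From the definition and \eqref{eq:lip},
\begin{align}
N_u(S+T,\e)&\le N_u(S,\e)\,N_{u(S+\cdot)}(T,\e),\label{eq:sub}\\
N_u(T,\e)&\le C_\e e^{n\ell BT}\qquad\text{if }\|u\|\le B.\label{eq:crude}
\end{align}
For a constant control $X$, \eqref{eq:sub} shows that $\frac1T\log N_X(T,\e)$ converges to its infimum $h(X,\e)$. This increases to $h(X)$ as $\e\to0$. Also $h(cX)=c\,h(X)$ for $c\ge0$.

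Let $G$ be the simply connected Lie group of $\g$, and let $g_u$ solve $\dot gg^{-1}=u$ with $g(0)=e$. The length
\[
|g|:=\inf\Big\{\int_0^1\|u\|:\ g_u(1)=g\Big\}
\]
is symmetric and subadditive, and $\|\Ad g\|\le e^{C|g|}$. Suppose $Q$ is invariant. The local action of $G$ on $M$ given by Lie's theorem then restricts to a local homomorphism from $G$ to the homeomorphisms of $Q$. It extends to an action because $G$ is simply connected. We have $\varphi_u(t,x)=g_u(t)x$, and by \eqref{eq:lip},
\begin{equation}\label{eq:glip}
|gx-gy|\le e^{\ell|g|}|x-y|\qquad(x,y\in Q).
\end{equation}

The letter $C$ denotes constants that may change from line to line. We often consider a sequence of horizons $T\to\infty$, with controls that may depend on $T$ but have a common bound. In that situation, \emph{an estimate $o(T)$ is always uniform in $t\in[0,T]$}.

\section{Change of Resolution}

The next statement is the reason for assuming $C^\infty$ smoothness. Its important feature is that $\e_0$ and $C$ do not depend on the control, the horizon, or the finer resolution.

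\begin{prop}\label{prop:res}
For all $B,\gamma>0$ there are $\e_0,C>0$ such that
\[
N_u(T,\delta,K)\le C\,\delta^{-n}e^{\gamma T}N_u(T,\e_0,K)
\]
for all admissible $u$ with $\|u\|\le B$, all compact $K\subset Q$, all $T\ge0$ and all $0<\delta\le1$. In particular,
\begin{equation}\label{eq:scale}
h(u,K)\le\gamma+\limsup_{T\to\infty}\frac1T\log N_u(T,\e_0,K).
\end{equation}
\end{prop}

We quote the reparametrization lemma of Yomdin and Gromov, \cite{Yomdin}, \cite[\S3]{Gromov}. The algebraic lemma on which it rests is proved in detail in \cite{Burguet}. Write $\|F\|_r:=\max_{1\le i\le r}\sup\|D^iF\|$.

\begin{lemma}[Yomdin--Gromov]\label{lem:YG}
There is a constant $c(n,r)$ with the following property. Let $\omega:(0,1)^n\to\R^n$ and $F:\R^n\to\R^n$ be $C^r$ maps with $\|\omega\|_r\le1$ and $\|F\|_r\le R$, where $R\ge1$. Then the preimage under $F\circ\omega$ of any unit ball is covered by the images of at most $c(n,r)R^{n/r}$ maps $\theta:(0,1)^n\to(0,1)^n$ with $\|\theta\|_r\le1$ and $\|F\circ\omega\circ\theta\|_r\le1$.
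\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:res}]
Choose $r$ with $n\ell B/r\le\gamma/2$, and then $L>0$ with $c(n,r)\le e^{\gamma L/2}$. Put $R:=e^{\ell BL}$, so that $c(n,r)R^{n/r}\le e^{\gamma L}$.

Let $F_j$ be the transition map on $\R^n$ from time $(j-1)L$ to time $jL$. Its first derivative is bounded by $R$, and its derivatives of orders $2,\dots,r$ are bounded independently of $j$ and $u$. Passing to the coordinates $x/\e_0$ multiplies the $i$-th derivative by $\e_0^{i-1}$. Fix $\e_0\le1$ so small that $\|F_j\|_r\le R$ in these coordinates, and work in them. Write $\Phi_j:=F_j\circ\dots\circ F_1$ and $J:=\lfloor T/L\rfloor$.

Let $A\subset K$ be a member of a cover realizing $N_u(T,\e_0,K)$. Each $\Phi_j(A)$, $0\le j\le J$, lies in a unit ball. We claim that for each $j\le J$, the set $A$ is covered by the images of at most $Ce^{\gamma Lj}$ maps $\omega:(0,1)^n\to\R^n$ such that $\|\Phi_j\circ\omega\|_r\le1$ and $\Phi_i\circ\omega$ is $1$-Lipschitz for all $i\le j$. For $j=0$, use translates of the unit cube. To pass from $j$ to $j+1$, apply Lemma \ref{lem:YG} to $\Phi_j\circ\omega$, $F_{j+1}$ and a unit ball containing $\Phi_{j+1}(A)$, and replace $\omega$ by the maps $\omega\circ\theta$. The earlier Lipschitz bounds persist because $\theta$ is $1$-Lipschitz. This proves the claim.

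Take $j=J$ and cut the cube into at most $C\delta^{-n}$ pieces of diameter at most $\delta/R$. The image of each piece under $\omega$ has diameter at most $\delta/R$ at the times $0,L,\dots,JL$, hence at most $\delta$ throughout $[0,T]$. Returning to the original coordinates does not increase diameters. Summing over $A$ finishes the proof.
\end{proof}

\chapter{Nilpotent Switched Systems}

We call a Lie algebra \emph{essentially nilpotent} if it is the direct sum of a compact semisimple ideal and a nilpotent ideal, either of which may be zero.

\begin{theorem}\label{thm:nil}
Suppose that $\g$ is nilpotent and $Q$ is forward invariant, or that $\g$ is essentially nilpotent and $Q$ is invariant. If two relaxed signals satisfy $\int_0^t(p-q)=o(t)$, then $h(f_p,K)=h(f_q,K)$ for every compact $K\subset Q$. In particular, if $\tau(t)/t\to\rho$, then $h(f_\sigma,K)=h(f_\rho,K)$.
\end{theorem}

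We first compare the two signals in a group that has dilations. Let $\mathcal F$ be the simply connected free nilpotent group of a given step, with Lie algebra generators $\xi_1,\dots,\xi_k$. Let $\delta_\lambda$ be the endomorphism multiplying each $\xi_i$ by $\lambda\ge0$. For an $\R^k$-valued function $p$, let $y_p$ solve $\dot yy^{-1}=\sum_ip_i\xi_i$ with $y(0)=e$, and put
\[
|y|_{\mathcal F}:=\inf\Big\{\int_0^1|p|:\ y_p(1)=y\Big\}.
\]
By Chow's theorem this length is finite and defines the topology of $\mathcal F$. It satisfies $|\delta_\lambda y|_{\mathcal F}=\lambda|y|_{\mathcal F}$. Dilating by $(1+\|W\|)^{-1}$ shows that $|\exp W|_{\mathcal F}\le C(1+\|W\|)$.

\begin{lemma}\label{lem:free}
(a) There are $m$ and $C$ such that every $y\in\mathcal F$ equals $a^{-1}b$, where $a$ and $b$ are each products of $m$ factors $\exp(t\xi_i)$ with $0\le t\le C|y|_{\mathcal F}$.

(b) If $p,q$ are uniformly bounded and $\int_0^t(p-q)=o(T)$, then $|y_p(t)y_q(t)^{-1}|_{\mathcal F}=o(T)$.
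\end{lemma}

\begin{proof}
(a) Let $P$ be the set of products of $m=\dim\mathcal F$ factors $\exp(t\xi_i)$ with $0\le t\le1$. Since the $\xi_i$ are bracket generating, $P$ has nonempty interior, by Krener's theorem \cite[Ch.~8]{AS}. So $P^{-1}P$ contains a ball $\{|y|_{\mathcal F}\le1/C\}$. Now dilate.

(b) The curve $s\mapsto\delta_{1/T}\,y_p(Ts)$ on $[0,1]$ is the trajectory of the input $p(T\cdot)$. A closed ball in $L^\infty([0,1],\R^k)$ is weak-$*$ compact, and the uniform distance between primitives metrizes this topology. Trajectories of a system affine in the input depend continuously on the input in this topology. By uniform continuity, $|\delta_{1/T}(y_p(t)y_q(t)^{-1})|_{\mathcal F}\to0$ uniformly in $t\le T$.
\end{proof}

It follows that for controls $u,v$ with values in an essentially nilpotent subalgebra of $\g$,
\begin{equation}\label{eq:niltrack}
\int_0^t(u-v)=o(T)\quad\Longrightarrow\quad|g_u(t)g_v(t)^{-1}|=o(T).
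\end{equation}
Indeed, the semisimple component stays in a compact group. For the nilpotent component, map the generators of a free nilpotent algebra onto a basis and apply (b).

When $Q$ is only forward invariant, $G$ need not act on $Q$. The next lemma replaces the action.

\begin{lemma}\label{lem:word}
Let $\g$ be nilpotent, and let $\mathcal F$ have at least the same step. For piecewise constant $p:[0,T]\to\R^k_+$, the map $\varphi_p(T,\cdot):Q\to Q$ depends only on the element $y_p(T)\in\mathcal F$.
\end{lemma}

\begin{proof}
Suppose $p$ runs the fields $X_1,\dots,X_m$ for times $t_1,\dots,t_m$. Fix $x\in Q$ and put $x(\lambda):=\varphi_{\lambda p}(T,x)\in Q$ for $0\le\lambda\le1$. Along any trajectory of $X\in\g$ we have
\[
D_x\varphi_X(t,x)\,Y(x)=(e^{t\ad X}Y)(\varphi_X(t,x))\qquad(Y\in\g).
\]
The chain rule therefore gives $x'(\lambda)=W(\lambda)(x(\lambda))$, where
\[
W(\lambda)=\sum_{j=1}^mt_j\,e^{\lambda t_m\ad X_m}\cdots e^{\lambda t_{j+1}\ad X_{j+1}}X_j.
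\]
The same computation in $\mathcal F$ shows that $W(\lambda)$ is the image, under $\xi_i\mapsto f_i$, of the right logarithmic derivative of $\lambda\mapsto y_{\lambda p}(T)=\delta_\lambda y_p(T)$. So $W$ depends only on $y_p(T)$. Since $x(0)=x$, uniqueness of solutions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nil}]
We show that for relaxed signals $p,q$, possibly depending on $T$,
\begin{equation}\label{eq:nilcomp}
\int_0^t(p-q)=o(T)\quad\Longrightarrow\quad d_{p,T}\le e^{o(T)}d_{q,T}\ \text{ on }Q.
\end{equation}
In the invariant case this follows from \eqref{eq:niltrack} and \eqref{eq:glip}. In the forward invariant case, Lemma \ref{lem:free} gives $a\,y_p(t)=b\,y_q(t)$, where $a$ and $b$ are reached by running the generators forward for a total time $o(T)$. Let $\Phi_a,\Phi_b:Q\to Q$ be the corresponding compositions of flows of the modes. Lemma \ref{lem:word} gives
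\[
\Phi_a\circ\varphi_p(t,\cdot)=\Phi_b\circ\varphi_q(t,\cdot)\quad\text{on }Q.
\]
By \eqref{eq:lip}, $\Phi_a$ and $\Phi_b$ change distances by factors between $e^{-o(T)}$ and $e^{o(T)}$. This proves \eqref{eq:nilcomp}.

Given $\gamma,\e>0$, Proposition \ref{prop:res} now yields
\[
N_p(T,\e,K)\le N_q(T,\e e^{-o(T)},K)\le e^{\gamma T+o(T)}N_q(T,\e_0,K).
\]
Thus $h(f_p,K)\le h(f_q,K)+\gamma$. Let $\gamma\to0$ and exchange $p$ and $q$.
\end{proof}

\chapter{Nonresonant Switched Systems}

\section{Introduction}

In contrast with the linear theory, averaging can fail for solvable algebras.

\begin{example}
Let $Z$ be a smooth vector field of entropy $1$ on a compact manifold $\Sigma$, for instance a suitably scaled suspension of a hyperbolic toral automorphism. On $(\R/2\pi\mathbb Z)\times\Sigma$ take
\[
f_1=\partial_\theta+\cos\theta\,Z,\qquad f_2=\partial_\theta-\cos\theta\,Z.
\]
These generate the solvable algebra spanned by $\partial_\theta$, $\cos\theta\,Z$ and $\sin\theta\,Z$, which is the algebra of rigid motions of the plane. Every convex combination of the modes has a $2\pi$-periodic flow, and so has zero entropy. Now switch every $\pi$ units of time. On the fiber $\theta=-\pi/2$, one period of the switched system is the time-$4$ map of $Z$. Hence $h(f_\sigma)\ge2/\pi$.
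\end{example}

Here the switching resonates with a rotation. The following definition excludes this.

\begin{definition}\label{def:res}
A \emph{similarity algebra} is a semidirect product $\mf h\ltimes V$, where $V$ is a Euclidean space and $\mf h\subset\mf{so}(V)\oplus\R I$ is a nonzero subalgebra acting irreducibly. It is a \emph{Euclidean motion algebra} if $\mf h\subset\mf{so}(V)$. A finite-dimensional real Lie algebra is \emph{resonant} if it has a quotient that is noncompact simple or a Euclidean motion algebra, and \emph{nonresonant} otherwise.
\end{definition}

A solvable algebra in which no $\ad X$ has a nonzero purely imaginary eigenvalue is nonresonant, since this property passes to quotients. This covers nilpotent algebras and all Lie algebras of real upper triangular matrices.

\begin{theorem}\label{thm:main}
Suppose that $\g$ is nonresonant and $Q$ is invariant, or that $\g$ is nilpotent and $Q$ is forward invariant. Put $H(\rho):=h(f_\rho)$ for $\rho\in\R^k_+$.

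(a) If $\tau_i(t)/t$ converges for each $i$, then
\[
h(f_\sigma)=h\Big(\sum_{i=1}^k\mf t_if_i\Big).
\]

(b) For every switching signal,
\[
\limsup_{T\to\infty}\frac{H(\tau(T))}{T}\ \le\ h(f_\sigma)\ \le\ \Lambda(\sigma)\ \le\ \limsup_{T\to\infty}\sum_{i=1}^k\frac{\tau_i(T)}{T}h(f_i)\ \le\ \sum_{i=1}^k\mf t_ih(f_i),
\]
where
\[
\Lambda(\sigma):=\sup_{m\ge1}\ \limsup_{T\to\infty}\frac1T\sum_{j=1}^mH\Big(\tau\big(\tfrac{jT}{m}\big)-\tau\big(\tfrac{(j-1)T}{m}\big)\Big).
\]
\end{theorem}

Thus the entropy lies between the displacement and the large-scale length of the curve $\tau$, both measured by $H$. We show in \S5 that both bounds can be attained when they differ. By the ergodic theorem, part (a) applies to almost every path of a stationary ergodic switching process.

\section{Lie Structure}

We use two standard facts. First, let $\mf c$ be a nilpotent Lie algebra. Every finite-dimensional real $\mf c$-module splits as $E=\bigoplus_\alpha E_\alpha$, where $\alpha$ runs over real linear forms on $\mf c$ and all eigenvalues of $Y\in\mf c$ on $E_\alpha$ have real part $\alpha(Y)$. Module maps respect this \emph{real weight decomposition}.

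Second, for a curve $\xi(t)$ in a nilpotent Lie algebra, $\exp\xi$ has right logarithmic derivative $b$ exactly when
\begin{equation}\label{eq:dexp}
\dot\xi=\beta(\ad\xi)\,b,\qquad\beta(z):=\frac{z}{e^z-1}.
\end{equation}
Here the power series of $\beta$ terminates.

Call $W\in\g$ \emph{contractible} if there is $Y\in\g$ with $\|e^{s\ad Y}W\|\le Ce^{-s}$ for $s\ge0$. If $\mf c\subset\g$ is nilpotent, every element of $\g_\alpha$ with $\alpha\ne0$ is contractible: take $Y\in\mf c$ with $\alpha(Y)=-2$.

\begin{lemma}\label{lem:structure}
If $\g$ is nonresonant, then $\g=\mf l+\mf u$, where $\mf l$ is an essentially nilpotent subalgebra and $\mf u$ is a nilpotent ideal generated, as a Lie algebra, by contractible elements. If moreover $\g$ is not essentially nilpotent, then it has a quotient that is a similarity algebra but not a Euclidean motion algebra.
\end{lemma}

\begin{proof}
Take a Levi decomposition $\g=\mf s\ltimes\mf r$. By hypothesis $\mf s$ is compact. Let $\mf z$ be the centralizer of $\mf s$ in $\mf r$, so that $\mf r=\mf z\oplus[\mf s,\mf r]$. Let $\mf c$ be a Cartan subalgebra of $\mf z$, with Fitting decomposition $\mf z=\mf c\oplus\mf z_1$. Put
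\[
\mf l:=\mf s\oplus\mf c,\qquad\mf w:=\mf z_1\oplus[\mf s,\mf r].
\]
Then $\mf l$ is essentially nilpotent, $\g=\mf l\oplus\mf w$, and $\mf w$ is an $\mf l$-module with no trivial composition factor. Let $\mf u$ be the subalgebra generated by $\mf w$. It is normalized by $\mf l$ and by $\mf w$, so it is an ideal. It is nilpotent because $\mf w$ lies in the nilpotent ideal $[\g,\mf r]$.

The $\mf l$-module $E:=\mf u/[\mf u,\mf u]$ is a quotient of $\mf w$. Let $V$ be any irreducible quotient of $E$, and let $\mf h$ be the image of $\mf l$ in $\mf{gl}(V)$. Then $V$ is nontrivial, so $\mf h\neq0$. The submodule $\mf l\cap\mf u\subset\mf c$ has only trivial composition factors, so its image in $V$ is zero. It also acts trivially on $V$. Hence
\[
X+W\longmapsto(\ad X|_V,\ \overline W)\qquad(X\in\mf l,\ W\in\mf u)
\]
is a well-defined surjective homomorphism $\g\to\mf h\ltimes V$.

Since $\mf c$ is the radical of $\mf l$, the ideal $[\mf l,\mf c]$ annihilates the irreducible module $V$. Thus $\mf c$ acts through the center of the division algebra $\operatorname{End}_{\mf l}(V)$, and this center is $\R$ or $\mathbb C$. Average an inner product over the compact group generated by $\mf s$ and the unit scalars of that center. Then $\mf h\subset\mf{so}(V)\oplus\R I$, so $\mf h\ltimes V$ is a similarity algebra. By nonresonance it is not a Euclidean motion algebra. If $\g$ is not essentially nilpotent, then $\mf u\ne0$, so $E\ne0$ and such a $V$ exists. This proves the second assertion.

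The real weight space $E_0$ of $\mf c$ is a direct summand of the $\mf l$-module $E$. If it were nonzero, an irreducible quotient $V$ of $E_0$ would have $\mf h\subset\mf{so}(V)$, which is excluded. So $\bigoplus_{\alpha\ne0}\mf u_\alpha$ maps onto $E$. Since $\mf u$ is nilpotent, these spaces generate $\mf u$.
\end{proof}

The next lemma is a form of the exponential distortion studied in \cite{Guivarch,Osin}.

\begin{lemma}\label{lem:distort}
Let $\mf u\subset\g$ be a nilpotent subalgebra generated by contractible elements. There are $m$ and $C$ such that, for every $W\in\mf u$, the element $\exp W$ is a product of $m$ exponentials of elements of $\g$ of total norm at most $C\log(2+\|W\|)$. In particular, $|\exp W|\le C\log(2+\|W\|)$.
\end{lemma}

\begin{proof}
Choose finitely many contractible generators $W_i$, and lift $W$ linearly to the free nilpotent algebra on them. By Lemma \ref{lem:free}(a), $\exp W$ is a product of a bounded number of factors $\exp(tW_i)$ with $|t|\le C(1+\|W\|)$. Let $Y_i$ contract $W_i$, and take $s=\log(1+|t|)$. Then
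\[
\exp(tW_i)=\exp(-sY_i)\,\exp\big(te^{s\ad Y_i}W_i\big)\,\exp(sY_i),
\]
and the middle exponent is bounded.
\end{proof}

\section{Tracking the Averaged Flow}

The estimate \eqref{eq:niltrack} can fail for nonresonant algebras, because errors in expanding directions are amplified. It can be restored by moving the initial condition.

\begin{prop}\label{prop:track}
Let $\g$ be nonresonant and fix $X\in\g$. Suppose that $\int_0^tu-tX=o(T)$ and $\int_0^tv-tX=o(T)$. Then there is $g_0\in G$, depending on $T$ but not on $t$, such that
\[
g_u(t)=\kappa(t)\,g_v(t)\,g_0\quad\text{for }0\le t\le T,\qquad\text{with }|\kappa(t)|=o(T).
\]
\end{prop}

\begin{proof}
Take $\mf l$ and $\mf u$ from Lemma \ref{lem:structure}, and a linear map $P:\g\to\mf l$ such that $I-P$ has values in $\mf u$. Put $a(t):=\exp(tPX)$. It suffices to prove the stated factorization with $a(t)$ in place of $g_v(t)$. The same then holds for $v$, and we eliminate $a(t)$ between the two.

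Let $l(t):=g_{Pu}(t)$. By \eqref{eq:niltrack}, $l(t)=\kappa_1(t)a(t)$ with $|\kappa_1(t)|=o(T)$. Define
\[
b(t):=\Ad(\kappa_1(t))^{-1}\big(u(t)-Pu(t)\big)\in\mf u,\qquad D:=\ad(PX)|_{\mf u}.
\]
Then $\|b(t)\|\le e^{o(T)}$. Consider the equation
\begin{equation}\label{eq:zeta}
\dot\zeta=D\zeta+\beta(\ad\zeta)\,b(t),\qquad\zeta\in\mf u.
\end{equation}
For any solution put $\xi:=e^{-tD}\zeta$. Since $e^{-tD}$ is an automorphism of $\mf u$, we get $\dot\xi=\beta(\ad\xi)e^{-tD}b$. By \eqref{eq:dexp}, $\exp\xi$ has right logarithmic derivative $e^{-tD}b=\Ad(l)^{-1}(u-Pu)$. So the curve $l\exp\xi=\kappa_1\exp(\zeta)\,a$ has right logarithmic derivative $u$. Consequently
\begin{equation}\label{eq:factor}
g_u(t)=\kappa_1(t)\exp(\zeta(t))\,a(t)\,\exp(-\zeta(0)).
\end{equation}

It remains to find a solution of \eqref{eq:zeta} on $[0,T]$ with $\|\zeta\|\le e^{o(T)}$. Let $\mf u=\mf u^1\supset\mf u^2\supset\cdots$ be the lower central series. Choose complements $\mf u^i=V_i\oplus\mf u^{i+1}$ and write $\zeta=\sum_i\zeta_i$ with $\zeta_i\in V_i$. The series is $D$-invariant, and $\beta(\ad\zeta)b$ modulo $\mf u^{i+1}$ depends on $\zeta$ only modulo $\mf u^i$. So \eqref{eq:zeta} is a cascade
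\[
\dot\zeta_i=D_i\zeta_i+r_i(\zeta_1,\dots,\zeta_{i-1},b),
\]
with fixed linear maps $D_i$ and fixed polynomials $r_i$.

Solve these equations in order. Split $V_i$ into the spectral subspaces of $D_i$ for real part $\le0$ and real part $>0$. Require the first component of $\zeta_i$ to vanish at $t=0$, and the second to vanish at $t=T$. In both cases the kernel in the variation of constants formula grows at most polynomially, so
\[
\sup_{[0,T]}\|\zeta_i\|\le C(1+T)^{\dim\mf u}\sup_{[0,T]}\|r_i\|.
\]
By induction $\|\zeta\|\le e^{o(T)}$. Lemma \ref{lem:distort} gives $|\exp\zeta(t)|=o(T)$, and \eqref{eq:factor} is the required factorization.
\end{proof}

\section{Entropy}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\gamma>0$ and $B>\max_i\|f_i\|$, and take $\e_0$ from Proposition \ref{prop:res}.

\emph{Comparison.} Fix $\rho\in\Delta$. Let $p,q$ be relaxed signals, possibly depending on $T$, with $\int_0^tp-t\rho=o(T)$ and $\int_0^tq-t\rho=o(T)$. In the nonresonant case, Proposition \ref{prop:track} and \eqref{eq:glip} give
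\[
d_{p,T}(x,y)\le e^{o(T)}d_{q,T}(g_0x,g_0y),
\]
where $g_0$ is a bijection of $Q$. In the nilpotent case, \eqref{eq:nilcomp} gives the same with $g_0$ the identity. Either way $N_p(T,\e)\le N_q(T,\e e^{-o(T)})$. By Proposition \ref{prop:res}, for each fixed $\e>0$,
\begin{equation}\label{eq:comp}
\log N_p(T,\e)\le\log N_q(T,\e_0)+\gamma T+o(T).
\end{equation}

\emph{Part (a).} Let $\rho=\lim\tau(t)/t$. Apply \eqref{eq:comp} to $(p,q)=(\chi,\rho)$ and to $(p,q)=(\rho,\chi)$. We obtain $|h(f_\sigma)-H(\rho)|\le\gamma$, and $\gamma$ is arbitrary.

\emph{The lower bound.} For $T>0$, repeat $\sigma|_{[0,T)}$ periodically. The new signal has rates $\tau(T)/T$, so by (a) its entropy is $H(\tau(T))/T$. Estimating that entropy by \eqref{eq:scale} and \eqref{eq:sub} gives
\begin{equation}\label{eq:finite}
\frac{H(\tau(T))}{T}\le\gamma+\frac1T\log N_\sigma(T,\e_0).
\end{equation}
Since $\e_0$ does not depend on $T$, the first inequality of (b) follows.

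\emph{The last two inequalities.} Given $\rho\in\Delta$, apply \eqref{eq:finite} to the signal that runs the modes in succession for times $\rho_1T,\dots,\rho_kT$. Use \eqref{eq:sub}, then let $T\to\infty$ and $\gamma\to0$. This gives $H(\rho)\le\sum_i\rho_ih(f_i)$, which extends to $\R^k_+$ by homogeneity. Inserting it in the definition of $\Lambda(\sigma)$ produces a telescoping sum, and the last two inequalities follow.

\emph{A uniform estimate.} Fix $\e>0$. We claim that there are $\theta,T_0>0$ such that, for all $T\ge T_0$, all $\rho\in\Delta$ and all relaxed signals $p$,
\begin{equation}\label{eq:window}
\sup_{t\le T}\Big|\int_0^tp-t\rho\Big|\le\theta T\quad\Longrightarrow\quad\log N_p(T,\e)\le(H(\rho)+3\gamma)T.
\end{equation}
Otherwise there are counterexamples $(p_j,\rho_j,T_j)$ with $\theta_j\to0$, $T_j\to\infty$ and $\rho_j\to\rho$. Comparing $p_j$ with the constant $\rho$ in \eqref{eq:comp} gives
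\[
\limsup_jH(\rho_j)+3\gamma\le H(\rho)+\gamma.
\]
On the other hand, choose $S_j\to\infty$ with $\frac1{S_j}\log N_{\rho_j}(S_j,\e_0)\le H(\rho_j)+1/j$. Compare the constants $\rho$ and $\rho_j$ in \eqref{eq:comp}, on the horizons $S_j$ and at an arbitrary resolution. This gives $H(\rho)\le\liminf_jH(\rho_j)+\gamma$, a contradiction.

\emph{The upper bound.} Choose $T_j\to\infty$ along which $\frac1T\log N_\sigma(T,\e)$ tends to its upper limit. After passing to a subsequence, the curves $s\mapsto\tau(T_js)/T_j$ converge uniformly on $[0,1]$ to a Lipschitz curve $z$.

Divide $[0,1]$ into $m$ equal intervals. Call an interval $I$ \emph{good} if on $I$ the curve $z$ is within $\theta/(2m)$ of the affine function with the same endpoint values. This deviation is at most $\int_I|\dot z-m\int_I\dot z|$. The sum of these integrals over all $I$ tends to zero as $m\to\infty$, because $\dot z\in L^1$. So we may fix $m$ for which the proportion of intervals that are not good is at most $\gamma$.

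For large $j$, \eqref{eq:window} applies on each window $T_jI$ with $I$ good, taking $\rho$ to be the mean of $\chi$ over that window. On the other windows use \eqref{eq:crude}. Then \eqref{eq:sub} gives
\[
\frac1{T_j}\log N_\sigma(T_j,\e)\le\frac1{T_j}\sum_{a=1}^mH\Big(\tau\big(\tfrac{aT_j}{m}\big)-\tau\big(\tfrac{(a-1)T_j}{m}\big)\Big)+(3+n\ell B)\gamma+o(1).
\]
Let $j\to\infty$, then $\gamma\to0$, then $\e\to0$. We obtain $h(f_\sigma)\le\Lambda(\sigma)$.
\end{proof}

The theorem also says something about the unswitched flows. The subadditivity below extends that of Hu \cite{Hu} from commuting flows to nonresonant algebras.

\begin{cor}
Let $\g$ be nonresonant and $Q$ invariant. Then $X\mapsto h(X)$ is a seminorm on $\g$ that vanishes on $[\g,\g]$. If $h(f_i)=0$ for all $i\ge2$, then $h(f_\sigma)=\mf t_1h(f_1)$ for every switching signal.
\end{cor}

\begin{proof}
Any $X,Y\in\g$ may be added to the list of modes, so the theorem gives $h(X+Y)\le h(X)+h(Y)$. Time reversal and conjugacy give $h(-X)=h(X)$ and $h(\Ad(g)X)=h(X)$. So $h$ is an invariant seminorm, and its kernel $\mf i$ is an ideal. The quotient $\g/\mf i$ has an invariant norm, so it is the sum of an abelian and a compact semisimple algebra. The Levi factor of $\g$ is compact, so its flows are equicontinuous and it lies in $\mf i$. Hence $\g/\mf i$ is abelian. For the last assertion, $H(\rho)=\rho_1h(f_1)$, so the bounds in Theorem \ref{thm:main}(b) coincide.
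\end{proof}

\chapter{General Switched Systems with Lie Structure}

\section{Sharpness}

We now show that neither Theorem \ref{thm:nil} nor Theorem \ref{thm:main} extends to any further finite-dimensional Lie algebra.

\begin{theorem}\label{thm:converse}
Let $\g$ be a finite-dimensional real Lie algebra that is not essentially nilpotent. There are a compact manifold $M=Q$, smooth modes generating an algebra isomorphic to $\g$, and two switching signals whose activation times differ by $o(t)$, with the following properties.

(a) If $\g$ is resonant, every mode has zero entropy, one signal is periodic and gives positive entropy, and the other gives zero entropy.

(b) If $\g$ is nonresonant, the lower bound and the bound $\Lambda$ of Theorem \ref{thm:main}(b) are $1/2$ and $2/3$ for both signals. One signal gives entropy $1/2$ and the other gives $2/3$.
\end{theorem}

The examples use the classical device of driving a chaotic flow by a cocycle. Fix a smooth vector field $Z$ of entropy $1$ on a compact manifold $\Sigma$, with flow $\psi^t$. A representation $\pi$ of $G$ on $\R^d$ gives an action on $S^{d-1}\times\Sigma$ by
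\begin{equation}\label{eq:skew}
g\cdot(v,y):=\Big(\frac{\pi(g)v}{|\pi(g)v|},\ \psi^{\log|\pi(g)v|}y\Big).
\end{equation}

\begin{lemma}\label{lem:skew}
For a control $u$, put $A(t):=\pi(g_u(t))$ and
\[
D(T):=\max_{0\le s,t\le T}\log\|A(t)A(s)^{-1}\|.
\]
Under the action \eqref{eq:skew}, $h(u)=\limsup_{T\to\infty}D(T)/T$. For the action on $S^{d-1}$ alone, $N_u(T,\e)$ grows at most polynomially in $T$.
\end{lemma}

\begin{proof}
For each unit vector $v$, the range of $t\mapsto\log|A(t)v|$ on $[0,T]$ is an interval of length at most $D(T)$, with equality for some $v$. Restricting to the fiber over that $v$ gives
\[
N_u(T,\e)\ge N_Z(D(T),\e)\ge e^{h(Z,\e)D(T)}.
\]
This proves the lower bound.

For the upper bound, fix $\delta>0$ with $1/\delta$ an integer. We have $|\log|A(t)v||\le CT$ for $t\le T$. Partition the sphere according to the signs of the affine functions
\[
v\longmapsto(A(j)v)_i-b\,\delta e^a,
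\]
where $i,j,a,b$ are integers with $1\le i\le d$, $0\le j\le T$, $|a|\le CT+1$ and $|b|\le1/\delta$. There are $O(T^2)$ such functions, so the hyperplane arrangement they define has $O(T^{2d})$ cells of all dimensions.

Let $v,v'$ lie in the same cell. Choosing $a$ with $e^{a-1}<|A(j)v|\le e^a$, we see that each coordinate of $A(j)(v-v')$ has absolute value at most $\delta e^a$. Since $u$ is bounded, it follows that
\[
|A(t)(v-v')|\le C\delta|A(t)v|\qquad(0\le t\le T).
\]
For small $\delta$, the directions and the logarithms of the norms of $A(t)v$ and $A(t)v'$ therefore stay $O(\delta)$-close. This proves the statement about the sphere. It also shows that the product of a cell with $\Sigma$ is covered by $N_Z(D(T),\delta)$ sets of $d_{u,T}$-diameter $O(\delta)$. For every $\gamma>0$ we have $\log N_Z(D,\delta)\le(1+\gamma)D+C$, and the upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
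It suffices to construct the example from an action of a quotient $\g/\mf i$ on a compact manifold $M_0$, with modes that span $\g/\mf i$. Indeed, by Ado's theorem $\g$ has a faithful representation. After adding a trivial summand, $\g$ acts faithfully on the unit sphere $S$ of that representation. Let it act diagonally on $M_0\times S$, which changes no entropy by Lemma \ref{lem:skew}. Lift the modes to $\g$ and add a basis of $\mf i$ as further modes. The added modes have zero entropy, and the signals do not use them.

\emph{A noncompact simple quotient.} Use \eqref{eq:skew} with the adjoint representation of the quotient. An $\ad$-nilpotent element has $D(T)=O(\log T)$, and so has zero entropy. The quotient contains a copy of $\mf{sl}_2(\R)$, whose standard generators $E_+,E_-$ are $\ad$-nilpotent. The span of the $\ad$-nilpotent elements is nonzero and invariant under automorphisms, so it is the whole quotient. Take as modes a spanning set of such elements that includes $E_\pm$. In $SL_2(\R)$, the product $\exp E_+\exp E_-$ has trace $3$, so $e^{\ad E_+}e^{\ad E_-}$ has an eigenvalue larger than $1$. By Lemma \ref{lem:skew}, alternating $E_-$ and $E_+$ for unit times gives positive entropy.

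\emph{A Euclidean motion quotient $\mf h\ltimes V$.} Let $S(V)$ be the unit sphere of $V$. Let the isometry $x\mapsto Ox+b$ act on $S(V)\times\Sigma$ by
\[
(v,y)\longmapsto\big(Ov,\ \psi^{\langle b,Ov\rangle}y\big).
\]
This is an action, since $\langle b_1,O_1v\rangle+\langle b_2,O_2O_1v\rangle=\langle O_2b_1+b_2,O_2O_1v\rangle$. For $R\in\mf h$ and $x\in V$, the element $(R,-Rx)$ generates rotations about $x$. These lie in a compact group, so the flow has zero entropy. Such elements span $\mf h\ltimes V$, because $\mf hV$ spans $V$.

Choose $R,x$ with $b:=x-e^Rx\ne0$. Take as modes a spanning set of such elements that includes $(-R,0)$ and $(R,-Rx)$. Running these two for unit time each produces translation by $b$. This translation preserves $\{b/|b|\}\times\Sigma$ and acts there as $\psi^{|b|}$. So the periodic signal has entropy at least $|b|/2$.

In both cases, let the second signal alternate the same two modes for times $1,1,2,2,3,3,\dots$. Its rates converge to those of the periodic signal, and it has $o(T)$ switches on $[0,T]$. For each $\e,\gamma>0$, the modes satisfy $\log N_{f_i}(t,\e)\le\gamma t+C$. By \eqref{eq:sub}, the second signal gives zero entropy. This proves (a).

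\emph{The nonresonant case.} By Lemma \ref{lem:structure} there is a similarity quotient $\mf h\ltimes V$ containing an element $X=(R_0+2I,0)$ with $R_0\in\mf{so}(V)$. Use \eqref{eq:skew} with the representation on $V\oplus\R$ whose differential is
\[
(R+2cI,\ b)\longmapsto\begin{pmatrix}R+cI&b\\0&-c\end{pmatrix}\qquad(R\in\mf{so}(V)).
\]
By Lemma \ref{lem:skew}, this element has entropy $|c|$. Let $W=(0,b)$ with $|b|=1$. Take a spanning set of modes that includes $0,X,-X,W$.

Put $L_j:=j!$, so that $L_1+\dots+L_{j-1}=o(L_j)$. The $j$-th block of $\sigma$ runs $0,-X,0,X$ for times $L_j,L_j,1,L_j$. The $j$-th block of $\sigma'$ runs $0,-X,W,X$ for the same times. The activation times differ by $o(t)$. The bounds of Theorem \ref{thm:main}(b) are the same for both signals, because $H$ does not depend on the weights of $0$ and $W$.

Under $\sigma$, the path in the group is $\exp(-r(t)X)$, where $r$ rises from $0$ to $L_j$ and returns to $0$ in block $j$. Thus $H(\tau(T))=r(T)$ and $D(T)=\max_{t\le T}r(t)$. The peak $L_j$ is reached at time $(2+o(1))L_j$. So the lower bound and $h(f_\sigma)$ both equal $1/2$.

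Under $\sigma'$, the transition across block $j$ is $\exp(L_jX)\exp(W)\exp(-L_jX)$, a translation of length $e^{2L_j}$. The block ends at time $T=(3+o(1))L_j$, and $D(T)\ge2L_j$. So $h(f_{\sigma'})\ge2/3$. The upper limit of the fraction of time spent in the modes $\pm X$ is $2/3$. Theorem \ref{thm:main}(b) therefore gives $h(f_{\sigma'})=\Lambda(\sigma')=2/3$.
\end{proof}

\section{General Upper Bound}

For a resonant algebra, the entropies of the modes do not control that of the switched system. The entropies of all the vector fields in the algebra still do.

\begin{theorem}\label{thm:general}
Let $\g$ be finite-dimensional and let $Q$ be invariant. There is a constant $C$, depending only on the normed Lie algebra $\g$ and on $\max_i\|f_i\|$, such that for every switching signal
\[
h(f_\sigma)\le C\sup\{h(X):X\in\g,\ \|X\|\le1\}.
\]
In particular, if $M$ is the plane or a compact surface, then $h(f_\sigma)=0$ for every switching signal.
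\end{theorem}

The idea is to replace the signal by a control that switches rarely, at the price of using all of $\g$. The next lemma makes this possible. Its proof uses the nilshadow construction of \cite{AG}. Related normal forms appear in the study of Dehn functions \cite{CT}.

\begin{lemma}\label{lem:short}
For every finite-dimensional $\g$ there are $m$ and $C$ with the following property. If $\|u\|\le1$ and $T\ge1$, then $g_u(T)$ is a product of $m$ exponentials of elements of $\g$ of total norm at most $CT$.
\end{lemma}

\begin{proof}
Call such a product \emph{short}. We first record a way to split a control. Suppose a Lie algebra is a direct sum of subspaces $\mf k\oplus\mf b$, where $\mf k$ is a subalgebra whose adjoint action on the whole algebra generates a bounded group. Let $P$ be the projection onto $\mf k$, and solve
\[
a^{-1}\dot a=P\Ad(a)^{-1}u,\qquad a(0)=e,
\]
in the subgroup of $\mf k$. Then $a^{-1}g_u$ has right logarithmic derivative $(I-P)\Ad(a)^{-1}u$. Hence
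\begin{equation}\label{eq:split}
g_u=g_{u'}\,g_{u''},\qquad u'(t)\in\mf k,\quad u''(t)\in\mf b,\quad\|u'\|,\|u''\|\le C.
\end{equation}

\emph{Reduction to a solvable algebra.} An Iwasawa decomposition of a Levi factor gives $\g=\mf k\oplus\mf b$, where $\mf b$ is a solvable subalgebra containing the radical. For a suitable inner product, $\mf k$ acts on $\g$ by skew-symmetric operators, so \eqref{eq:split} applies. The group of $\mf k$ has a bi-invariant metric, whose geodesics through $e$ are one-parameter subgroups. Thus $g_{u'}(T)=\exp Y$ with $\|Y\|\le CT$. It remains to treat bounded controls $u$ in $\mf b$.

\emph{Removing the nonzero real weights.} Let $\mf c$ be a Cartan subalgebra of $\mf b$, with real weight decomposition $\mf b=\bigoplus_\alpha\mf b_\alpha$. Then $\mf b_0$ is a subalgebra. The spaces $\mf b_\alpha$ with $\alpha\ne0$ generate a nilpotent ideal $\mf u\subset[\mf b,\mf b]$ of $\mf b$. Let $u_0$ be the $\mf b_0$-component of $u$. Then $g_u=g_{u_0}\exp\xi$, where $\xi(t)\in\mf u$ solves \eqref{eq:dexp} with $\xi(0)=0$ and
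\[
b=\Ad(g_{u_0})^{-1}(u-u_0),\qquad\|b\|\le e^{CT}.
\]
Integrating successively along the lower central series of $\mf u$ gives $\|\xi(T)\|\le e^{CT}$. By Lemma \ref{lem:distort}, $\exp\xi(T)$ is a short product. It remains to treat bounded controls $u$ in $\mf b_0$.

\emph{Removing the rotations.} Write the Fitting decomposition as $\mf b_0=\mf c\oplus\mf w$. For $X\in\mf c$, let $S(X)$ be the semisimple part of $\ad X|_{\mf b_0}$. It acts on each complex root space by the value of the root at $X$, which is purely imaginary. So the maps $S(X)$ are commuting derivations. They depend linearly on $X$, annihilate $\mf c$, and generate a bounded group. Form the solvable algebra
\[
\widehat{\mf b}:=S(\mf c)\ltimes\mf b_0=S(\mf c)\oplus\mf n,\qquad\mf n:=\{X-S(X):X\in\mf c\}\oplus\mf w.
\]
Both summands of $\mf n$ consist of $\ad$-nilpotent elements, so $\mf n$ lies in the nilradical of $\widehat{\mf b}$.

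Work in the simply connected group $\exp S(\mf c)\ltimes B_0$, where $B_0$ is the simply connected group of $\mf b_0$. By \eqref{eq:split}, $g_u(T)=a\,g_{u''}(T)$ with $a\in\exp S(\mf c)$ and $u''$ a bounded control in $\mf n$. Lift $u''$ to the free nilpotent group on a basis of $\mf n$ adapted to its two summands. By Lemma \ref{lem:free}(a), $g_{u''}(T)$ is a short product of factors $\exp W$ with $W\in\mf w$ and factors
\[
\exp(X-S(X))=\exp(-S(X))\exp X,\qquad X\in\mf c.
\]
Move all factors from $\exp S(\mf c)$ to the left. This changes the remaining exponents by uniformly bounded automorphisms of $\mf b_0$. So $g_u(T)$ is an element of $\exp S(\mf c)$ times a short product in $B_0$. Since $g_u(T)\in B_0$, the first factor is trivial. Mapping $B_0$ into $G$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $h_*$ be the supremum in the statement, which is finite by \eqref{eq:crude}. Fix $L\ge1$ and apply Lemma \ref{lem:short}, after rescaling time, to $f_\sigma$ on each window $[jL,(j+1)L]$. We obtain a control $v$ with $\|v\|\le C_1$ and at most $m+1$ constant pieces in each window, such that $g_v(jL)=g_\sigma(jL)$ for all $j$. Here $m$ and $C_1$ do not depend on $L$ or $\sigma$. The length $|g_\sigma(t)g_v(t)^{-1}|$ is bounded in $t$, so $h(f_\sigma)=h(v)$ by \eqref{eq:glip}.

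Fix $\gamma>0$, and take $\e_0$ from Proposition \ref{prop:res} with $B=C_1$. For each $X$ with $\|X\|\le C_1$, choose $t_X>0$ such that
\[
\log N_X(t_X,\e_0/2)\le(C_1h_*+\gamma)t_X.
\]
For $Y$ near $X$, continuous dependence gives $N_Y(t_X,\e_0)\le N_X(t_X,\e_0/2)$. By compactness of the ball and \eqref{eq:sub}, there is $C_\gamma$ with
\[
\log N_Y(t,\e_0)\le(C_1h_*+\gamma)t+C_\gamma\qquad(\|Y\|\le C_1,\ t\ge0).
\]
Applying this to the pieces of $v$, and using \eqref{eq:sub} and \eqref{eq:scale}, we get
\[
h(f_\sigma)\le C_1h_*+2\gamma+\frac{(m+1)C_\gamma}{L}.
\]
Let $L\to\infty$ and then $\gamma\to0$.

Finally, every continuous flow on a compact surface has zero entropy \cite{Young}. A flow on a compact invariant subset of the plane extends to the sphere after cutting off the vector field. In both cases $h_*=0$.
\end{proof}

\end{document}
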